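\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\bP}{\bar\Phi}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Clustering in a Heteroskedastic Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

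\begin{abstract}
We study the clustering of a Gaussian mixture in which every data point has its own unknown noise level. This is the situation of a server that receives local estimates from machines holding very different amounts of data. With a common noise level, the optimal error exponent and the exact recovery cutoff are well understood in every dimension. With unequal levels, the existing high dimensional guarantees are governed by the largest one and can be loose by polynomial factors. We determine the optimal error exponent and the sharp cutoff for general noise profiles, in every dimension and for any fixed number of clusters. A polynomial time algorithm that never estimates a noise level attains them, and so does as well as an oracle that knows all the noise levels and almost all the labels. The guarantee is unchanged when Byzantine points, chosen without seeing the honest noise, are almost as numerous as the smallest cluster. The algorithm projects a small held-out batch onto the span of all the other points and clusters it robustly, counting very noisy points as Byzantine. As a by-product, we obtain the asymptotically exact minimax risk for two-component multivariate $t$ mixtures, including Cauchy mixtures, in every dimension.
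\end{abstract}

\section{Introduction}\label{sec:intro}

Data collected from many sources are rarely of equal quality. In Federated Learning, a server may group $m$ machines into $K$ clusters by looking at their local estimates in $\R^d$. A machine with $n_i$ samples sends an estimate whose variance is proportional to $1/n_i$. The $n_i$ can differ by orders of magnitude, self-reported values of $n_i$ cannot be trusted, and $d$ may be far larger than $m$. Heavy tails lead to the same problem, since a multivariate $t$ vector is a Gaussian vector with a random noise level.

For a common noise level $\sigma$ and clusters of equal size, the limits of clustering are known precisely. All the labels can be recovered when the squared separation of the centers is above
\begin{equation}\label{eq:cy}
4\sigma^2\Big(1+\sqrt{1+\tfrac{Kd}{m\log m}}\Big)\log m,
\end{equation}
and not when it is below \cite{ndaoud,chenyang}. To our knowledge, the corresponding question for unequal noise levels has remained open. What replaces \eqref{eq:cy}, and is there a price for not knowing the levels?

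The natural approach is to weight each point by its estimated precision. This is delicate in high dimension. The labels can be recoverable even when every estimate of a center has error much larger than the separation, and a few wrong points with large weights can ruin a weighted mean.

We follow a different route, which shares an accounting device with the work of Ghosh, Hong, Yin and Ramchandran \cite{ghosh}. Their high dimensional Lloyd algorithm works on a fresh batch of points, adds the honest points that it has mislabeled to the Byzantine ones, and lets iterative filtering deal with both. We apply this accounting to honest points whose noise is large. On its own, that would waste the points whose noise is small. We recover their contribution by first projecting the fresh batch onto the linear span of all the other points. The span contains the optimally weighted direction, whatever the weights and the labels are, and its dimension is at most $m$, which is low enough for filtering to be accurate.

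\subsection{Our contributions}

Let $\Delta$ be the separation, let $\sigma_i$ be the noise level of machine $i$, and let $P_a$ be the sum of $\sigma_i^{-2}$ over cluster $a$. We show that the problem is governed by the \emph{effective separation}
\begin{equation}\label{eq:D}
D=\frac{\Delta^2}{\sqrt{\Delta^2+dv}},\qquad v=\max_{a\neq b}\Big(\frac1{P_a}+\frac1{P_b}\Big).
\end{equation}
We give a three stage algorithm that mislabels machine $i$ essentially as often as if the centers were known and at distance $D$ (Theorem~\ref{thm:upper}). It needs no initialization and no information on $\Delta$ or the $\sigma_i$, and its breakdown point is optimal.

We prove a matching lower bound, noise profile by noise profile (Theorem~\ref{thm:lower}). The two theorems give the sharp cutoff for exact recovery (Corollary~\ref{cor:exact}), of which \eqref{eq:cy} is a special case. They also give the minimax risk for $t$ mixtures with its leading constant (Corollary~\ref{cor:t}).

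\subsection{Related work}

\paragraph*{Clustering in high dimension:}
Lu and Zhou \cite{luzhou} obtain the optimal exponent with Lloyd's algorithm when the centers can be estimated accurately. Ndaoud \cite{ndaoud} finds the cutoff in all dimensions for two symmetric clusters. Chen and Yang \cite{chenyang} prove \eqref{eq:cy}, with a lower bound for nearly equal cluster sizes. The results of \cite{giraud,afw} allow unequal and anisotropic covariances, through a bound common to all the points. In our model this amounts to replacing every $\sigma_i$ by $\max_j\sigma_j$. For strongly anisotropic noise, their bounds and ours are not comparable.

\paragraph*{Heteroskedastic and heavy-tailed data:}
Estimation of a single mean from samples with unknown variances is studied in \cite{entangled}, and optimal weights for PCA are derived in \cite{wpca}. Clustering with heavy tails is studied in \cite{jfk}, and \cite{zzf} analyzes the consistency of spatial median clustering for elliptical mixtures. We are not aware of sharp thresholds for these mixtures when the term $dv$ in \eqref{eq:D} matters.

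\paragraph*{Byzantine-robustness:}
The filtering-based Lloyd algorithm of \cite{ghosh} assumes a common noise level and $m\gtrsim d$. Jana, Yang and Kulkarni \cite{jyk} reach the optimal exponent with almost a cluster's worth of outliers, given an initialization and $\Delta\gg\sigma\sqrt d$. Their adversary sees the honest data and is stronger than ours. Our model contains the Huber contamination model of \cite[Section 5.3]{ghosh}.

\paragraph*{Techniques:}
Several of our ingredients are known. Projecting one part of the data onto a singular subspace of another part goes back to \cite{mcsherry}, and \cite{bbv} shows that the span of unlabeled examples approximately preserves a margin. Our filter is a scale-free version of the SIFT algorithm \cite{sift} for list-decodable mean estimation \cite{csv}. Testing a candidate center by a bounded covariance condition follows \cite{scv,dklp}. Leave-one-out runs followed by label alignment are used in \cite{gmzz}, and lower bounds by switching one label in \cite{abh}. The new point is that the full, untruncated span preserves the oracle separation with the \emph{sharp} constant, and that robust clustering can extract it.

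\section{Problem setup}\label{sec:setup}

There are $m$ machines, and machine $i$ sends a vector $y_i\in\R^d$. The honest machines form an unknown set $\M\subseteq[m]$, partitioned into clusters $\Cr_1,\ldots,\Cr_K$ with $K\ge2$. Writing $z_i$ for the label of machine $i$, we have
\[
y_i=\theta_{z_i}+\tau_i\quad(i\in\M),\qquad \min_{a\ne b}\norm{\theta_a-\theta_b}\ge\Delta .
\]
The $\tau_i$ are independent, and $\tau_i$ is $\sigma_i$-sub-Gaussian: $\E e^{\ip{u}{\tau_i}}\le e^{\sigma_i^2\norm u^2/2}$ for all $u$. By the \emph{Gaussian model} we mean the case $\tau_i\sim\N(0,\sigma_i^2I_d)$.

The other machines are Byzantine. They may collude, and they may know the centers, the labels and the noise levels. Their messages are arbitrary, but independent of the honest noise and of the algorithm's coins. We condition on these messages and treat them as fixed.

The precision of cluster $a$ is $P_a=\sum_{i\in\Cr_a}\sigma_i^{-2}$, and $v$ and $D$ are given by \eqref{eq:D}. Note that $D\le\Delta$. If $y_i$ is an average of $n_i$ samples with unit noise level, then $P_a$ is the total number of samples in the cluster. The loss of an estimate $\hat z\in[K]^m$ is
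\[
\Err(\hat z)=\min_{\pi}\big|\{i\in\M:\hat z_i\ne\pi(z_i)\}\big|,
\]
where $\pi$ ranges over the permutations of $[K]$. With $\bP$ the standard normal upper tail, define
\[
\psi_i(t)=\sup_{\norm u=1}\PP\{\ip{u}{\tau_i}\ge t\}\le e^{-t^2/2\sigma_i^2},\qquad
\Rk(t)=\sum_{i\in\M}\bP\Big(\frac{t}{2\sigma_i}\Big).
\]
Throughout, $\norm\cdot$ is the $\ell_2$ or operator norm. The value of $c>0$ may change between occurrences.

\section{A modular algorithm for clustering with unknown noise levels}\label{sec:algo}

The algorithm takes an accuracy $\varepsilon\in(0,1)$ and two fractions $0\le\beta<\gamma$, whose meaning is given in Assumption~\ref{asm:regular}. Put
\[
\eta=\varepsilon/5,\qquad L=\lceil 2K/\eta\rceil,\qquad \beta'=\beta+\tfrac{\gamma-\beta}3,\qquad\gamma'=\gamma-\tfrac{\gamma-\beta}3 .
\]
Ties and empty sets are handled by any fixed rule.

\begin{algorithm}[h]
\caption{Project, cluster robustly, align}\label{alg:main}
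\begin{algorithmic}[1]
\REQUIRE $y_1,\ldots,y_m$ and $K,\beta,\gamma,\varepsilon$.
\STATE Give each machine two independent uniform colors in $[L]$. The batch $F_s$ consists of the machines that have color $s$.
\FOR{$i=1,\ldots,m$}
\STATE For each $s$, let $\Pi_{i,s}$ be the orthogonal projection onto $U_{i,s}=\mathrm{span}\{y_j:j\notin F_s\cup\{i\}\}$.
\STATE For each $s$, run Algorithm~\ref{alg:robust} inside $U_{i,s}$ on $\{\Pi_{i,s}y_j:j\in F_s\setminus\{i\}\}$. Let $s(i)$ be the batch with the highest score, and let $\nu_1,\ldots,\nu_K$ be its centers.
\STATE Define the classifier $g_i(y)=\mathrm{argmin}_{a\in[K]}\norm{\Pi_{i,s(i)}y-\nu_a}$.
\ENDFOR
\STATE For each $i$, let $J_i=(F_{s(i)}\cap F_{s(1)})\setminus\{1,i\}$. Output as $\hat z_i$ the most frequent value of $g_1(y_j)$ among the $j\in J_i$ with $g_i(y_j)=g_i(y_i)$.
\end{algorithmic}
\end{algorithm}

\subsection{Stage I: project onto the span}

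An oracle that knew the labels and the noise levels would separate two clusters along the difference of their precision-weighted means. If these means are taken over the machines outside $F_s\cup\{i\}$, the difference lies in $U_{i,s}$. The projected centers are therefore at distance about $D$ or more, as long as the held-out machines carry little of the precision. Byzantine and very noisy machines cannot spoil this, because they only enlarge the span.

\subsection{Stage II: cluster the projected batch}

The space $U_{i,s}$ has dimension at most $m$ and is independent of the noise in $F_s$. We thus face a clustering problem with about $2m/L$ points, whose dimension is at most proportional to the number of points. We treat the very noisy machines as Byzantine and solve it by filtering (Section~\ref{sec:robust}). The subroutine also returns a score that certifies the margin of its answer. Maximizing the score protects us from a batch that happens to contain the most precise machines.

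\subsection{Stage III: align the labels}

The classifier $g_i$ does not depend on $y_i$, so its error on $y_i$ is controlled by one-dimensional tails. Each $g_i$ names the clusters in its own way. Since any two batches overlap, we can translate these names into those of $g_1$.

\section{Main results}\label{sec:main}

We now state the guarantees; the proofs are in the Appendix. For a level $\bs>0$, which the algorithm does not know, call a machine \emph{regular} if it is honest and $\sigma_i\le\bs$.

\begin{assumption}\label{asm:regular}
Every cluster contains at least $\gamma m$ regular machines. At most $\beta m$ machines are not regular, where $\beta<\gamma$.
\end{assumption}

\begin{assumption}\label{asm:share}
For some constant $\vartheta\in(0,1)$, every honest machine has $\sigma_i^{-2}\le(1-\vartheta)P_{z_i}$.
\end{assumption}

Assumption~\ref{asm:share} only prevents a single machine from holding essentially all the precision of its cluster. Two machines may hold it. There is no restriction on $d$ or on $\max_i\sigma_i/\min_i\sigma_i$.

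\begin{theorem}\label{thm:upper}
There are $C,c>0$, depending only on $K,\beta,\gamma,\vartheta,\varepsilon$, such that the following holds. Suppose that Assumptions~\ref{asm:regular} and~\ref{asm:share} hold, $m\ge C$ and $D\ge C\bs$. Then there is a random permutation $\pi$ such that the output of Algorithm~\ref{alg:main} satisfies, for every $i\in\M$,
\[
\PP\{\hat z_i\ne\pi(z_i)\}\le(K-1)\,\psi_i\big((1-\varepsilon)D/2\big)+e^{-cm}.
\]
In particular, in the Gaussian model, $\E\,\Err(\hat z)\le(K-1)\,\Rk((1-\varepsilon)D)+me^{-cm}$.
\end{theorem}

\begin{remark}
The condition $\beta<\gamma$ cannot be relaxed. Take $K+1$ separated Gaussian groups with equal sizes and noise levels, and declare a uniformly random group Byzantine. A labeling with $K$ labels can be nearly correct on the honest groups for at most two of the $K+1$ choices. Hence every algorithm mislabels a constant fraction of the honest machines with probability at least $1/3$.
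\end{remark}

\subsection{Oracle optimality}

We compare with an oracle that knows $\M$, every $\sigma_i$, and all but $o(m)$ of the labels. From here on $m\to\infty$, the numbers $K,\beta,\gamma,\vartheta$ are fixed, and all other parameters may vary with $m$. In the lower bounds, the Byzantine machines simply send $0$.

\begin{theorem}\label{thm:lower}
Consider the Gaussian model with noise levels $(\sigma_i)$ and labels $z$ whose clusters have size at least $\gamma m$. Suppose that all but $o(m)$ honest machines have $\sigma_i\le\bs$, where $\bs=o(D)$. Then there is a set $T\subset\M$, with $|T|=o(m)$ and $\sum_{i\in T}\sigma_i^{-2}=o(\min_aP_a)$, for which the following holds. Let $\mathcal P$ consist of all $\Delta$-separated centers together with all labelings that agree with $z$ outside $T$. For every fixed $\varepsilon\in(0,1)$ and every estimator $\hat z$:
\begin{enumerate}
\item[(i)] $\sup_{\mathcal P}\E\,\Err(\hat z)\ge(1-o(1))\,\Rk((1+\varepsilon)D)-e^{-cm}$;
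\item[(ii)] if $\Rk((1+\varepsilon)D)\to\infty$, then $\inf_{\mathcal P}\PP\{\Err(\hat z)=0\}\to0$.
\end{enumerate}
\end{theorem}

Every labeling in $\mathcal P$ has effective separation $(1+o(1))D$, so Theorem~\ref{thm:upper} applies throughout $\mathcal P$. Thus ignorance of the noise levels and the presence of Byzantine machines together cost at most a factor $1+o(1)$ in $D$.

\paragraph*{Exact recovery:}
Order the honest noise levels as $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$, and put $\Gamma^2=\max_j\sigma_{(j)}^2\log j$.

\begin{cor}\label{cor:exact}
Suppose that the clusters have size at least $\gamma m$, that at most $\beta m$ machines are Byzantine with $\beta<\gamma$, that Assumption~\ref{asm:share} holds, and that $\sigma_{(1)}=o(\Gamma)$. Fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $D^2\ge8(1+\varepsilon)\Gamma^2$, then Algorithm~\ref{alg:main} with accuracy $\varepsilon/10$ has $\PP\{\Err=0\}\to1$.
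\item[(ii)] If $D^2\le8(1-\varepsilon)\Gamma^2$, then in the Gaussian model every estimator has $\inf_{\mathcal P}\PP\{\Err=0\}\to0$, for a class $\mathcal P$ as in Theorem~\ref{thm:lower}.
\end{enumerate}
In terms of the separation, the cutoff $D^2=8\Gamma^2$ reads
\begin{equation}\label{eq:cutoff}
\Delta^2=4\Gamma^2\Big(1+\sqrt{1+\tfrac{dv}{2\Gamma^2}}\Big).
\end{equation}
\end{cor}

The condition $\sigma_{(1)}=o(\Gamma)$ excludes profiles in which a bounded number of machines decide the outcome. With a common level and equal sizes we have $\Gamma^2=\sigma^2\log m$ and $v=2K\sigma^2/m$, so \eqref{eq:cutoff} becomes \eqref{eq:cy}.

In general, the noisiest machines determine $\Gamma$ and the most precise ones determine $v$. For example, suppose that $\sqrt m$ machines per cluster have variance $1/m$, that the others have variance $1$, and that $d\ge m^2$. The cutoff is $\Delta^4\asymp d\,m^{-3/2}\log m$. A bound in terms of the largest variance asks for $\Delta^4\gtrsim d\,m^{-1}\log m$.

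\paragraph*{Heavy tails:}
Multivariate $t$ noise with $p>0$ degrees of freedom is the Gaussian model with $\sigma_i^{-2}$ drawn independently from $\chi^2_p/p$. Let $t_p$ denote a univariate Student variable.

\begin{cor}\label{cor:t}
Fix $p>0$ and $\alpha<1/3$. Let $K=2$, and let $n\ge(1-\alpha)m$ honest machines have independent uniform labels and multivariate $t$ noise. Put $D_*=\Delta^2/\sqrt{\Delta^2+4d/n}$. If $D_*\to\infty$ and $\log D_*=o(m)$, then
\[
\inf_{\hat z}\ \sup\ \frac{\E\,\Err(\hat z)}{n}=(1+o(1))\,\PP\{t_p>D_*/2\},
\]
where the supremum is over $\Delta$-separated centers and Byzantine messages. Algorithm~\ref{alg:main} attains this risk up to a factor $(1-\varepsilon)^{-2p}+o(1)$, without knowing $p$.
\end{cor}

\section{Robust clustering}\label{sec:robust}

This section describes the subroutine of Stage II. Its input is $x_1,\ldots,x_N$ in a Euclidean space. It is told neither the scale of the noise nor the separation. Put $\ell=\lceil4/\gamma'\rceil$ and $\kappa=\sqrt{K/(\gamma'-\beta')}$. For a point $\nu$, define $t(\nu)\ge0$ by
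\begin{equation}\label{eq:t}
t(\nu)^2=\min\Big\{\Big\|\frac1N\sum_jw_j(x_j-\nu)(x_j-\nu)^\top\Big\|:\ w\in[0,1]^N,\ \sum_jw_j=\gamma'N\Big\}.
\end{equation}
This quantity serves as an observable proxy for the distance from $\nu$ to the nearest true center.

\begin{algorithm}[h]
\caption{Filtered clustering with a certified margin}\label{alg:robust}
\begin{algorithmic}[1]
\REQUIRE $x_1,\ldots,x_N$ and $K,\beta',\gamma'$.
\STATE Set $w_j=1$ for all $j$, and start an empty list $\mathcal L$.
\WHILE{some weight is positive}
\STATE Compute the $w$-weighted mean $\bar x$ and covariance $\Sigma$. Let $\varrho_1\ge\cdots\ge\varrho_\ell$ be the top eigenvalues of $\Sigma$, with eigenvectors $u_1,\ldots,u_\ell$ spanning $V$. (If the dimension is below $\ell$, let $V$ be the whole space and $\varrho_\ell=0$.)
\STATE Add the points $\bar x+\Pi_V(x_j-\bar x)$, $j\in[N]$, to $\mathcal L$. If $\varrho_\ell=0$, leave the loop.
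\STATE Put $\phi_j=\sum_{r\le\ell}\ip{x_j-\bar x}{u_r}^2/\varrho_r$ and $\phi_{\max}=\max_{j:w_j>0}\phi_j$. Set $w_j\leftarrow w_j(1-\phi_j/\phi_{\max})$.
\ENDWHILE
\STATE For each value $t$ taken by $t(\cdot)$ on $\mathcal L$, choose $\nu_1,\ldots,\nu_K$ from $\{\nu\in\mathcal L:t(\nu)\le t\}$ greedily, each as far as possible from the set chosen before it.
\STATE Return the tuple with the largest score $S=\min_{a\ne b}\norm{\nu_a-\nu_b}-2\kappa\max_at(\nu_a)$, together with $S$.
\end{algorithmic}
\end{algorithm}

Each pass through the loop sets a weight to zero or exits, so $|\mathcal L|\le N^2$. Algorithm~\ref{alg:main} therefore uses polynomially many linear algebra operations and semidefinite programs \eqref{eq:t}, with an exponent that does not depend on $K$. We work in real arithmetic. Overestimating $t(\nu)$ by a factor of at most $2$ would change only the constants below.

\begin{theorem}\label{thm:robust}
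Let $G_1,\ldots,G_K\subseteq[N]$ be disjoint sets, each of size at least $\gamma'N$, that cover all but at most $\beta'N$ indices. Suppose that for some $\mu_1,\ldots,\mu_K$ and $\lambda\ge0$,
\[
\sum_a\sum_{j\in G_a}(x_j-\mu_a)(x_j-\mu_a)^\top\preceq\lambda^2N\,I .
\]
Put $\Lambda=\min_{a\ne b}\norm{\mu_a-\mu_b}$ and $R=8\kappa\lambda/\gamma'^{3/2}$. The output of Algorithm~\ref{alg:robust} has the following properties.
\begin{enumerate}
\item[(a)] If $\Lambda>4R$, then $S\ge\Lambda-4R$.
\item[(b)] If $S>2\kappa\lambda$, then there is a permutation $\pi$ such that, for all $a$ and all $b\ne\pi(a)$,
\[
\tfrac12\norm{\nu_b-\nu_{\pi(a)}}-\norm{\mu_a-\nu_{\pi(a)}}\ge S/2-\kappa\lambda .
\]
\end{enumerate}
\end{theorem}

Part (b) assumes nothing about $\Lambda$. This is what makes it safe to choose the batch by its score.

\section{Conclusion and future work}

We have determined the optimal error exponent and the exact recovery cutoff for Gaussian mixtures with unknown individual noise levels, in every dimension and in the presence of Byzantine points. Our analysis does not cover adversaries that read the honest messages, a growing number of clusters, or the regime in which $D$ is comparable to the typical noise level. Finding the sharp cutoff for anisotropic noise of unknown shape is also left open.

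\appendix
\section*{Appendix}

\section{Theoretical guarantees for Algorithm~\ref{alg:robust}}

\subsection{The list of candidates}

The next lemma adapts the analysis of \cite{sift}.

\begin{lemma}\label{lem:list}
In the setting of Theorem~\ref{thm:robust}, every $\mu_a$ is within $6\lambda/\gamma'^{3/2}$ of a point of $\mathcal L$.
\end{lemma}

\begin{proof}
Fix $a$, and write $G=G_a$, $\mu=\mu_a$, $W=\sum_jw_j$ and $W_G=\sum_{j\in G}w_j$. We track the invariant
\begin{equation}\label{eq:inv}
W_G^2\ge\gamma'^2NW>0,
\end{equation}
which holds at the start. Since $W_G\le W\le N$, it implies $W_G\ge\gamma'W$ and $W_G\ge\gamma'^2N$. Let $\bar x_G$ and $\Sigma_G$ be the weighted mean and covariance over $G$, and put $h=\bar x_G-\bar x$. The weighted second moment of $G$ about $\mu$ is at most $(\lambda^2N/W_G)I$. Also $\Sigma\succeq(W_G/W)hh^\top$. Hence \eqref{eq:inv} gives
\begin{equation}\label{eq:three}
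\norm{\bar x_G-\mu}\le\lambda/\gamma',\qquad\Sigma_G\preceq(\lambda/\gamma')^2I,\qquad\gamma'hh^\top\preceq\Sigma .
\end{equation}

Suppose that $\varrho_\ell>4\lambda^2/\gamma'^2$ in the current pass. The weighted average of $\phi_j$ over all points is $\ell$. By \eqref{eq:three}, its weighted average over $G$ is
\[
\sum_{r\le\ell}\frac{u_r^\top\Sigma_Gu_r}{\varrho_r}+\sum_{r\le\ell}\frac{\ip h{u_r}^2}{\varrho_r}\le\frac\ell4+\frac1{\gamma'}\le\frac\ell2 .
\]
Put $x=\ell/\phi_{\max}\le1$. The update multiplies $W$ by $1-x$ and multiplies $W_G$ by at least $1-x/2>0$. As $(1-x/2)^2\ge1-x$, the invariant is preserved and the loop continues.

The loop is finite, so some pass has both \eqref{eq:inv} and $\varrho_\ell\le4\lambda^2/\gamma'^2$. In that pass, \eqref{eq:three} gives $\norm{\Pi_{V^\perp}h}^2\le\varrho_\ell/\gamma'\le4\lambda^2/\gamma'^3$. Moreover $\sum_{j\in G}\norm{\Pi_V(x_j-\mu)}^2\le\ell\lambda^2N$ and $\ell\le5/\gamma'$, so some $j\in G$ has $\norm{\Pi_V(x_j-\mu)}\le\sqrt5\lambda/\gamma'$. The candidate made from this $j$ differs from $\mu$ by
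\[
\Pi_V(x_j-\mu)-\Pi_{V^\perp}h+\Pi_{V^\perp}(\bar x_G-\mu),
\]
which has norm at most $(\sqrt5+2+1)\lambda/\gamma'^{3/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}

Write $\mathrm{dist}(\nu)=\min_a\norm{\nu-\mu_a}$. We claim that, for every $\nu$,
\begin{equation}\label{eq:proxy}
t(\nu)\le\lambda+\mathrm{dist}(\nu),\qquad \mathrm{dist}(\nu)\le\kappa\,(t(\nu)+\lambda).
\end{equation}
For the first inequality, take $w_j=\gamma'N/|G_a|$ on the set $G_a$ of the nearest center and apply Minkowski's inequality in each direction. For the second, let $w$ attain \eqref{eq:t}. Some $G_a$ receives weight at least $(\gamma'-\beta')N/K=N/\kappa^2$. With $u$ a unit vector along $\mu_a-\nu$,
\[
\frac{\sqrt N}\kappa\norm{\mu_a-\nu}\le\Big(\sum_{j\in G_a}w_j\ip{x_j-\nu}u^2\Big)^{1/2}+\Big(\sum_{j\in G_a}w_j\ip{x_j-\mu_a}u^2\Big)^{1/2}\le(t(\nu)+\lambda)\sqrt N .
\]

\emph{Part (a).} Put $t_0=7\lambda/\gamma'^{3/2}$ and $\mathcal L_0=\{\nu\in\mathcal L:t(\nu)\le t_0\}$. By Lemma~\ref{lem:list} and \eqref{eq:proxy}, every $\mu_a$ is within $R$ of a point of $\mathcal L_0$, and every point of $\mathcal L_0$ is within $\kappa(t_0+\lambda)\le R$ of some $\mu_a$. Thus $\mathcal L_0$ splits into $K$ nonempty groups of diameter at most $2R$, at mutual distance at least $\Lambda-2R>2R$. The set $\mathcal L_0$ is among those examined by the algorithm, and the greedy rule takes one point from each group. This tuple has score at least $\Lambda-2R-2\kappa t_0\ge\Lambda-4R$.

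\emph{Part (b).} Put $t=\max_bt(\nu_b)$. By \eqref{eq:proxy}, each $\nu_b$ is within $\kappa(t+\lambda)$ of some $\mu_a$. If two of them were that close to the same $\mu_a$, we would have $S\le2\kappa\lambda$. So there is a permutation with $\norm{\mu_a-\nu_{\pi(a)}}\le\kappa(t+\lambda)$ for all $a$. The claim follows because $\norm{\nu_b-\nu_{\pi(a)}}\ge S+2\kappa t$. \qed

\section{Guarantees of the modular algorithm}

\subsection{Guarantees for Stage I}

For $A\subseteq[m]$, write $P_a(A)=\sum_{j\in A\cap\Cr_a}\sigma_j^{-2}$.

\begin{lemma}\label{lem:span}
Let $A$ be a fixed set with $P_a(A)\ge\rho P_a$ for all $a$, where $\rho\in(0,1]$. Suppose that $\sqrt{2mv/\rho}\le\eta\Delta$. Let $\Pi$ be the projection onto $\mathrm{span}\{y_j:j\in A\}$. With probability at least $1-2K^2e^{-m}$,
\[
\min_{a\ne b}\norm{\Pi(\theta_a-\theta_b)}\ge(1-2\eta)\sqrt\rho\,D .
\]
\end{lemma}

\begin{proof}
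Fix $a\ne b$ and put $\delta=\theta_a-\theta_b$. The span contains
\[
h=\sum_{j\in A\cap\Cr_a}\frac{\sigma_j^{-2}y_j}{P_a(A)}-\sum_{j\in A\cap\Cr_b}\frac{\sigma_j^{-2}y_j}{P_b(A)}=\delta+e .
\]
The vector $e$ is sub-Gaussian with squared parameter $1/P_a(A)+1/P_b(A)\le v/\rho$. By Lemma~\ref{lem:hkz} and the one-dimensional tail bound, with probability at least $1-3e^{-m}$,
\[
\norm e\le\sqrt{dv/\rho}+\eta\Delta,\qquad|\ip e\delta|\le\eta\Delta\norm\delta .
\]
Then the component of $h$ along $\delta$ is at least $(1-\eta)\Delta$, and its orthogonal component has norm at most $\sqrt{dv/\rho}+\eta\Delta$. Therefore
\[
\cos\angle(h,\delta)\ge\frac{(1-\eta)\Delta}{\sqrt{\Delta^2+dv/\rho}+\eta\Delta}\ge\frac{1-\eta}{1+\eta}\cdot\frac{\sqrt\rho\,\Delta}{\sqrt{\Delta^2+dv}} .
\]
Now use $\norm{\Pi\delta}\ge\norm\delta\cos\angle(h,\delta)$ and $\norm\delta\ge\Delta$, and take a union bound over the pairs.
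\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Assumption~\ref{asm:regular} gives $P_a\ge\gamma m/\bs^2$, and hence $mv\le2\bs^2/\gamma$.

\paragraph*{The batches.}
For any $s,s'\in[L]$, possibly equal, the machines fall in $F_s\cap F_{s'}$ independently, with a common probability that is at least $2/L^2$. By Hoeffding's inequality, the following holds with probability at least $1-e^{-cm}$. Every set $J$ obtained from some $F_s\cap F_{s'}$ by deleting at most two machines has $|J|\ge m/L^2$, contains at least $\gamma'|J|$ regular machines of each cluster, and contains at most $\beta'|J|$ machines that are not regular. We condition on colors with this property.

\paragraph*{Stage I.}
Fix $i\in[m]$. Put $q_i=\sigma_i^{-2}/P_{z_i}$ if $i$ is honest and $q_i=0$ otherwise, so that $q_i\le1-\vartheta$. Each machine lies in at most two batches, and therefore
\[
\sum_{s=1}^L\sum_{a=1}^K\frac{P_a(F_s\setminus\{i\})}{P_a([m]\setminus\{i\})}\le2K\le\eta L .
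\]
So there is a batch $s^*$ such that $A=[m]\setminus(F_{s^*}\cup\{i\})$ has $P_a(A)\ge\rho P_a$ for all $a$, with $\rho=(1-\eta)(1-q_i)\ge\vartheta/2$. Since $\Delta\ge D\ge C\bs$, Lemma~\ref{lem:span} applies when $C$ is large. Let $\Ev_i$ be the event that
\begin{align}
\min_{a\ne b}\norm{\Pi_{i,s^*}(\theta_a-\theta_b)}&\ge(1-3\eta)\sqrt{1-q_i}\,D,\label{eq:sep}\\
\sum_{\text{regular }j\in F_s\setminus\{i\}}\ip{\tau_j}u^2&\le64\bs^2m\quad\text{for all $s$ and all unit }u\in U_{i,s}.\label{eq:noise}
\end{align}
The space $U_{i,s}$ is independent of the noise in $F_s$. Lemmas~\ref{lem:span} and~\ref{lem:net} thus give $\PP(\Ev_i^c)\le(2K^2+L)e^{-m}$. Neither $\Ev_i$ nor $g_i$ depends on $\tau_i$.

\paragraph*{Stage II.}
On $\Ev_i$, Theorem~\ref{thm:robust} applies to every batch $s$, with $\mu_a=\Pi_{i,s}\theta_a$, with $G_a$ the regular machines of $\Cr_a$ in $F_s\setminus\{i\}$, and with $\lambda=8L\bs$. Here the noisy honest machines and the Byzantine machines share the budget $\beta'N$.

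Both $R$ and $\kappa\lambda$ are at most a constant times $\bs$. The chosen batch scores at least as high as $s^*$. So, for $C$ large, part (a) and \eqref{eq:sep} show that its score $S$ satisfies
\[
S/2-\kappa\lambda\ \ge\ M_i:=(1-4\eta)\sqrt{1-q_i}\,D/2\ \ge\ \sqrt\vartheta D/10 .
\]
Let $\pi_i$ be the permutation from part (b) for the chosen batch. Consider an honest machine $j$ with $z_j=a$ and $g_i(y_j)=b\ne\pi_i(a)$. Let $u_{ab}\in U_{i,s(i)}$ be the unit vector along $\nu_b-\nu_{\pi_i(a)}$. Then $\ip{\Pi_{i,s(i)}y_j-\nu_{\pi_i(a)}}{u_{ab}}\ge\frac12\norm{\nu_b-\nu_{\pi_i(a)}}$, so part (b) gives
\begin{equation}\label{eq:mistake}
\ip{\tau_j}{u_{ab}}\ge M_i .
\end{equation}
Suppose that $i$ is honest and take $j=i$. The vectors $u_{ab}$ are independent of $\tau_i$, and hence
\[
\PP\big(\Ev_i\cap\{g_i(y_i)\ne\pi_i(z_i)\}\big)\le(K-1)\psi_i(M_i).
\]
If $q_i\le\eta$, then $M_i\ge(1-5\eta)D/2=(1-\varepsilon)D/2$. If $q_i>\eta$, then $\sigma_i^2<\bs^2/(\eta\gamma m)$, and so $\psi_i(M_i)\le\exp(-\vartheta\eta\gamma mD^2/200\bs^2)\le e^{-m}$ for $C$ large.

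\paragraph*{Stage III.}
By \eqref{eq:noise} and \eqref{eq:mistake}, on $\Ev_i$ the number of regular $j\in F_{s(i)}\setminus\{i\}$ with $g_i(y_j)\ne\pi_i(z_j)$ is at most
\[
n_0=6400K^2\bs^2m/(\vartheta D^2).
\]
For $C$ large we have $4n_0<(\gamma'-\beta')m/L^2$. Work on $\Ev_1\cap\Ev_i$, and consider the $j\in J_i$ with $g_i(y_j)=\pi_i(a)$. At least $\gamma'|J_i|-2n_0$ of them have $g_1(y_j)=\pi_1(a)$, and at most $\beta'|J_i|+2n_0$ of them do not. The first number is the larger. Thus $g_i(y_i)=\pi_i(z_i)$ implies $\hat z_i=\pi_1(z_i)$.

Take $\pi=\pi_1$, defined arbitrarily outside $\Ev_1$. Adding up the failure probabilities proves the theorem. \qed

\section{Oracle optimality}

\subsection{Switching one label}

Write $\tau_i=\sigma_i\xi_i$ with $\xi_i\sim\N(0,I_d)$. Let $T$ consist of the $|T|$ noisiest honest machines. Fix the labels outside $T$, with at least $\gamma m-|T|$ machines in each cluster, and put $P_a^0=P_a([m]\setminus T)$.

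Given $\Delta_1>0$ and $c_1,c_2\ge0$ with $c_1+c_2=1$, we use the following prior. The labels in $T$ are independent and uniform on $\{1,2\}$. Independently of them,
\[
\theta_1=c_1X,\qquad\theta_2=-c_2X,\qquad X\sim\N(0,\omega^2I_d),\qquad\omega^2=\Delta_1^2/d .
\]
The other centers are fixed. Define
\[
H=c_1^2P_1^0+c_2^2P_2^0,\qquad D_0=\frac{\Delta_1^2}{\sqrt{\Delta_1^2+d/H}} .
\]
For $i\in T$, let $B_i$ be the event that switching coordinate $i$ of the true label vector strictly increases its posterior probability.

\begin{lemma}\label{lem:switch}
Let $d\ge m$ and fix $\eta\in(0,1)$. There are independent events $A_i$, $i\in T$, with
\[
\PP(A_i)=\bP\Big(\frac{(1+\eta)D_0}{2\sigma_i}\Big),\qquad\PP(B_i\mid A_i)=1-o(1).
\]
The $o(1)$ term tends to zero as $m\to\infty$ and $|T|/m\to0$, uniformly in $i$ and in all parameters other than $\gamma$ and $\eta$.
\end{lemma}

\begin{proof}
Let $\sigma_T$ be the smallest noise level in $T$. Then $H\ge(\gamma m-|T|)\sigma_T^{-2}/2$, and so
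\[
\zeta:=\frac1H\sum_{j\in T}\sigma_j^{-2}\le\frac{2|T|}{\gamma m-|T|}\to0 .
\]
Condition on all the labels, fix $i\in T$, and write $\sigma=\sigma_i$.

\emph{Posterior of $X$.} Given the messages outside $T$, the law of $X$ is $\N(X_0,\varsigma_0^2I)$ with $\varsigma_0^{-2}=\omega^{-2}+H$. Given all messages except $y_i$, it is $\N(X_i,\varsigma^2I)$ with $0\le\varsigma^{-2}-\varsigma_0^{-2}\le\zeta H$. The vectors $X_0$, $X_i-X_0$, $X-X_i$ and $\xi_i$ are independent centered isotropic Gaussians. Their coordinate variances are $\omega^2-\varsigma_0^2$, $\varsigma_0^2-\varsigma^2$, $\varsigma^2$ and $1$. We have $d(\omega^2-\varsigma_0^2)=dH\varsigma_0^2\omega^2=D_0^2$. Using $\varsigma\le\varsigma_0\le\omega$ and $1/H\le\zeta\sigma^2$, we get
\begin{equation}\label{eq:small}
d(\varsigma_0^2-\varsigma^2)\le\zeta D_0^2,\qquad\varsigma^2\le\zeta\sigma^2,\qquad d\varsigma^4\le D_0^2/H\le\zeta\sigma^2D_0^2 .
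\end{equation}

\emph{The likelihood ratio.} Let $f\in\{c_1,-c_2\}$ be the coefficient of $X$ under the true label of $i$, and let $f'$ be the coefficient under the other label. Put $\chi=f'-f\in\{\pm1\}$. Given the other messages, $y_i$ has law $\N(fX_i,b^2I)$ under the true label and $\N(f'X_i,b'^2I)$ under the other one, where $b^2=\sigma^2+f^2\varsigma^2$ and $b'^2=\sigma^2+f'^2\varsigma^2$. Put
\[
r=y_i-fX_i=\sigma\xi_i+f(X-X_i),\qquad x=b'^2/b^2-1,
\]
so that $|x|\le\varsigma^2/\sigma^2$. Comparing the two densities shows that $B_i$ is the event
\begin{equation}\label{eq:B}
\norm{X_i}^2-2\chi\ip r{X_i}-x\big(\norm r^2-db^2\big)+db^2\big[(1+x)\log(1+x)-x\big]<0 .
\end{equation}

\emph{The events $A_i$.} Let $u=X_0/\norm{X_0}$ and $Z=\chi\sigma\ip{\xi_i}u$, and define $A_i=\{Z\ge(1+\eta)D_0/2\}$. The vector $u$ is the same for all $i\in T$ and is independent of the noise in $T$. Hence the $A_i$ are independent and have the stated probabilities, whatever the labels are.

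Now condition on $A_i$. This changes only the law of $Z$. It does not affect $X_0$, $X_i-X_0$, $X-X_i$, or the part of $\xi_i$ orthogonal to $u$. A standard normal variable conditioned to exceed a nonnegative level stochastically dominates $|\N(0,1)|$, and its overshoot is dominated by $|\N(0,1)|$. Thus, uniformly in the parameters,
\[
D_0\le2Z,\qquad\sigma=O_\PP(Z),\qquad Z=O_\PP(D_0+\sigma).
\]
We estimate the four terms of \eqref{eq:B} using \eqref{eq:small}.

For the first term, $\norm{X_0}=D_0(1+O_\PP(d^{-1/2}))$ and $\norm{X_i-X_0}=O_\PP(\sqrt\zeta D_0)$. Hence $\norm{X_i}^2=D_0^2(1+o_\PP(1))$.

For the second term, write
\[
\chi\ip r{X_i}=Z\norm{X_0}+\chi\sigma\ip{\xi_i}{X_i-X_0}+\chi f\ip{X-X_i}{X_i}.
\]
Given $\xi_i$, the middle summand is centered normal with variance at most $\sigma^2\norm{\xi_i}^2\zeta D_0^2/d$, and $\sigma^2\norm{\xi_i}^2=Z^2+O_\PP(\sigma^2d)$. Given $X_i$, the last summand is centered normal with variance at most $\zeta\sigma^2\norm{X_i}^2$. Both are $O_\PP(\sqrt\zeta ZD_0)$, so $\chi\ip r{X_i}=ZD_0(1+o_\PP(1))$.

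For the third term, the part of $r$ orthogonal to $u$ has law $\N(0,b^2I_{d-1})$, and $\ip ru=\chi Z+O_\PP(\varsigma)$. So $\norm r^2-db^2=O_\PP(\sigma^2\sqrt d+Z^2)$. Moreover,
\[
|x|\sigma^2\sqrt d\le\sqrt\zeta\,\sigma D_0,\qquad|x|Z=O_\PP\big(\zeta D_0+\varsigma^2/\sigma\big)=O_\PP(\sqrt\zeta D_0).
\]
The third term is therefore $o_\PP(ZD_0)$.

The fourth term lies between $0$ and $db^2x^2\le2d\varsigma^4/\sigma^2\le2\zeta D_0^2$.

Altogether, the left side of \eqref{eq:B} equals
\[
D_0^2-2ZD_0+o_\PP(ZD_0)\le-\Big(\frac{2\eta}{1+\eta}-o_\PP(1)\Big)ZD_0,
\]
which is negative with conditional probability $1-o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

Choose $\delta\to0$ such that $\delta\ge\bs/D$, $\delta m$ is a positive integer, and at most $\delta m$ honest machines have $\sigma_i>\bs$. Let $T$ consist of the $\delta m$ noisiest honest machines. Then $\sum_{i\in T}\sigma_i^{-2}\le\frac{\delta}{\gamma-\delta}\min_aP_a$. Number the clusters so that $v=1/P_1+1/P_2$. Place the centers $\theta_a$, $a\ge3$, at distance at least $10\Delta$ from the origin and from each other. Give the machines in $T$ independent uniform labels in $\{1,2\}$.

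\paragraph*{Removing the permutation.}
Relabel $\hat z$ so that it agrees best with $z$ outside $T$. At most one permutation makes fewer than $(\gamma-\delta)m/2$ errors outside $T$. So either the identity attains $\Err(\hat z)$, or $\Err(\hat z)\ge(\gamma-\delta)m/2\ge|T|$. In both cases, $\Err(\hat z)$ is at least the number of $i\in T$ for which $\hat z_i$ differs from the true label.

On $B_i$, the Bayes rule for label $i$ errs even when it is given all the other labels. On $\bigcup_iB_i$, the maximum a posteriori label vector is wrong. Hence, under the prior,
\begin{equation}\label{eq:bayes}
\E\,\Err(\hat z)\ge\sum_{i\in T}\PP(B_i),\qquad\PP\{\Err(\hat z)=0\}\le1-\PP\Big(\bigcup_{i\in T}B_i\Big).
\end{equation}

\paragraph*{Choice of the centers.}
If $d<m$, then $dv=O(\bs^2)=o(\Delta^2)$, and so $\Delta=(1+o(1))D$. Fix $\theta_1=-\theta_2$ at distance $\Delta$ from each other. The events $A_i:=B_i$ are then independent and have probabilities $\bP(\Delta/2\sigma_i)$.

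If $d\ge m$, use Lemma~\ref{lem:switch} with $(1+\eta)^3=1+\varepsilon/2$, $\Delta_1=(1+\eta)\Delta$ and $c_1=P_2^0/(P_1^0+P_2^0)$. Then $1/H=1/P_1^0+1/P_2^0\ge v$, so $D_0\le(1+\eta)^2D$. The parameters belong to $\mathcal P$ whenever $\Delta\le\norm X\le3\Delta$, which fails with probability at most $e^{-cm}$. Restricting the prior to this event changes the left sides in \eqref{eq:bayes} by at most $e^{-cm}$, after decreasing $c$.

In both cases, for large $m$, we have independent events with $\PP(B_i\mid A_i)=1-o(1)$ and
\[
Q:=\sum_{i\in T}\PP(A_i)\ge\sum_{i\in T}\bP\big((1+\varepsilon/2)t_i\big),\qquad t_i=D/2\sigma_i .
\]

\paragraph*{The machines outside $T$.}
For honest $i\notin T$ we have $t_i\ge t_0:=D/2\bs\to\infty$. Recall that $\bP(a')\le e^{-(a'^2-a^2)/2}\bP(a)$ for $a'\ge a\ge0$. Since $T$ holds the $\delta m$ smallest values of $t_i$, and $\delta\ge1/(2t_0)$,
\[
\sum_{i\in\M\setminus T}\bP((1+\varepsilon)t_i)\le e^{-\varepsilon t_0^2/2}\sum_{i\in\M\setminus T}\bP((1+\varepsilon/2)t_i)\le\frac{e^{-\varepsilon t_0^2/2}}\delta\,Q=o(Q).
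\]
Hence $Q\ge(1-o(1))\Rk((1+\varepsilon)D)$, and (i) follows from \eqref{eq:bayes}.

For (ii), we have $Q\to\infty$. By Chebyshev's inequality, more than $Q/2$ of the events $A_i$ occur with probability $1-o(1)$. The expected number of events $A_i\setminus B_i$ that occur is $o(Q)$, so by Markov's inequality fewer than $Q/2$ of them occur with probability $1-o(1)$. Thus some $B_i$ occurs with probability $1-o(1)$, and \eqref{eq:bayes} gives (ii). \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

For (i), apply Theorem~\ref{thm:upper} with $\bs=\sigma_{(1)}=o(D)$. We have $(1-\varepsilon/10)^2(1+\varepsilon)\ge1+\varepsilon/2$ and $\Gamma^2/\sigma_{(j)}^2\ge\log j$. So the failure probability is at most
\[
K\sum_je^{-(1+\varepsilon/2)\Gamma^2/\sigma_{(j)}^2}+me^{-cm}\le Ke^{-\varepsilon\Gamma^2/4\sigma_{(1)}^2}\sum_jj^{-1-\varepsilon/4}+me^{-cm}\to0 .
\]

For (ii), increasing $\Delta$ only shrinks the set of admissible centers, so we may assume $D^2=8(1-\varepsilon)\Gamma^2$. Then $\sigma_{(1)}=o(D)$. Let $j$ attain the maximum that defines $\Gamma$. We have $\log j\ge\Gamma^2/\sigma_{(1)}^2\to\infty$. Since $(1+\varepsilon/3)^2(1-\varepsilon)\le1-\varepsilon/3$,
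\[
\Rk\big((1+\varepsilon/3)D\big)\ge j\,\bP\big(\sqrt{2(1-\varepsilon/3)\log j}\big)\to\infty,
\]
and Theorem~\ref{thm:lower}(ii) applies. Solving $\Delta^4=8\Gamma^2(\Delta^2+dv)$ gives \eqref{eq:cutoff}. \qed

\subsection{Proof of Corollary~\ref{cor:t}}

We use two facts: $\E\,\bP(x/\sigma_i)=\PP\{t_p>x\}$, and this tail is asymptotic to a constant times $x^{-p}$. In particular, $me^{-cm}$ is negligible compared with $\PP\{t_p>D_*/2\}$. Fix $\alpha<\beta<\gamma<(1-\alpha)/2$.

\emph{Upper bound.} Let $\bs$ be a large constant. The variables $\sigma_i^{-2}$ have mean $1$ and exponential tails. So with probability $1-e^{-cm}$, Assumptions~\ref{asm:regular} and~\ref{asm:share} hold with $\vartheta=1/2$, and $P_1,P_2\ge(1-\varepsilon)n/2$. On this event $D\ge(1-\varepsilon)D_*$. Apply Theorem~\ref{thm:upper} given the labels and the noise levels, and then average. This gives
\[
\E\,\Err\le n\,\PP\{t_p>(1-\varepsilon)^2D_*/2\}+me^{-cm}.
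\]

\emph{Lower bound.} Fix $\eta\in(0,1)$. Let $T$ consist of the $\lfloor\delta m\rfloor$ noisiest honest machines. Here $\delta>0$ is a constant, small enough that Lemma~\ref{lem:switch} gives $\PP(B_i\mid A_i)\ge1-\eta$ for large $m$ and that \eqref{eq:bayes} applies. Reveal the noise levels and the labels outside $T$. The labels in $T$ remain independent and uniform.

Choose the centers as in Section~\ref{sec:lowerproof}, with $\Delta_1=(1+\eta)\Delta$ but now with $c_1=c_2=1/2$, so that their prior does not depend on what is revealed. With probability $1-e^{-cm}$, both clusters have size at least $\gamma m$, we have $H\le(1+\eta)n/4$, and every honest machine outside $T$ has $\sigma_i\le\bs$, for a constant $\bs$ depending on $\delta$ and $p$. On this event, $D_0\le(1+\eta)^3D_*$ if $d\ge m$, while $\Delta=(1+o(1))D_*$ if $d<m$. Averaging \eqref{eq:bayes} gives
\[
\E\,\Err\ge(1-\eta)\,n\Big[\PP\{t_p>(1+\eta)^4D_*/2\}-\bP(D_*/2\bs)\Big]-me^{-cm}.
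\]
The Gaussian tail is negligible compared with the Student tail. Letting $\varepsilon,\eta\to0$ completes the proof. \qed

\section{Technical lemmas}

\begin{lemma}[\cite{hkz}]\label{lem:hkz}
If $e\in\R^d$ is $\sigma$-sub-Gaussian and $t>0$, then with probability at least $1-e^{-t}$,
\[
\norm e^2\le\sigma^2\big(d+2\sqrt{dt}+2t\big)\le\sigma^2\big(\sqrt d+\sqrt{2t}\big)^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:net}
Let $\tau_1,\ldots,\tau_N$, with $N\le m$, be independent and $\bs$-sub-Gaussian. Let $U$ be a fixed subspace of dimension at most $m$. With probability at least $1-e^{-m}$, we have $\sum_j\ip{\tau_j}u^2\le64\bs^2m$ for all unit $u\in U$.
\end{lemma}

\begin{proof}
For unit vectors $a\in\R^N$ and $u\in U$, the variable $\sum_ja_j\ip{\tau_j}u$ is $\bs$-sub-Gaussian. It exceeds $4\bs\sqrt m$ with probability at most $e^{-8m}$. Both unit spheres have $1/4$-nets of size at most $9^m$, and the supremum of this bilinear form is at most twice its maximum over the nets. Finally, $9^{2m}e^{-8m}\le e^{-m}$.
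\end{proof}

\end{document}
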